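# Online Selection from Logarithmically Many Samples: Augmented Samples and Their Applications to Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian online selection, $T$ elements with independent random values arrive one at a time, and the accepted elements must form a feasible set. We ask how many samples of each distribution can replace knowledge of it. When one element is accepted, the answer is known to be independent of $T$. For an arbitrary downward-closed constraint, the known upper bounds are at least linear in $T$.

We treat the problem as a mixed system in the sense of Wei et al. (2023) and replay every real sample at every possible history. Suppose values lie in $[0,1]$ and feasible sets have at most $k$ elements, where $2\le k\le T/4$. We prove that $\Theta(\epsilon^{-2}\log(T/k))$ samples are necessary and sufficient to come within $\epsilon k$ of the optimal online policy. More generally, any online problem with independent inputs, payoff in $[0,1]$ and $M$ feasible action sequences needs only $O(\epsilon^{-2}\log M)$ samples. For unbounded values, every guarantee obtainable by online contention resolution, in a known or random order, survives up to $\epsilon$ with $O(\epsilon^{-2}\log(T/\epsilon))$ samples.

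## 1 Introduction

Bayesian online selection models the sale of limited goods, online matching and admission control. With known distributions, dynamic programming gives the optimal policy, and prophet inequalities compare it with the best choice in hindsight. In applications the distributions must be estimated. Each sample of the whole sequence is one past selling season, so a bound that grows linearly with the number of arrivals is of little use.

For a single item this difficulty has been resolved. For general feasibility constraints it has remained open whether a sublinear number of samples suffices. The optimal policy can use a different threshold for every set of previously accepted elements, and a few sample paths reach almost none of these sets.

Our approach rests on two observations.

- The accepted set evolves by a known rule, and only the arriving value is random. Wei et al. (2023) noticed, for queueing networks, that a recorded random transition stays valid when it is attached to any other value of the deterministic component. Here this turns $n$ recorded paths into $n^T$ valid ones.
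- The augmented samples are highly dependent, but a policy can exploit their errors only through its actions. Once the live inputs are fixed, the only histories that matter are those reached by the feasible action sequences. Along each of them the errors cancel like a martingale.

It follows that learning the best adaptive policy has the same worst-case sample complexity as learning the best fixed action sequence (Theorem 1). This determines the minimax rate for online selection (Theorem 2). The same exchange of histories, used in the opposite direction, handles unbounded values (Theorem 3). All results concern sample complexity, and we make no claim of polynomial running time.

### 1.1 Related Work

**Augmented samples and exogenous inputs:** Wei et al. (2023) analyze fitted Q iteration with augmented samples in discounted mixed systems. Their bound depends on a function class and on a typical set of pseudo-stochastic states. Sinclair et al. (2023) and Maran et al. (2026) study MDPs with exogenous inputs. Reusing one sample at all nodes of a scenario tree is also classical in stochastic programming (Shapiro, 2006). Our bound involves neither the state space nor the input space.

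**Learning the optimal online policy:** Optimizing against the product of empirical distributions goes back to Devanur et al. (2016). Guo et al. (2021) prove that $O(Tq/\epsilon^2)$ samples suffice for any bounded problem with supports of size $q$, and $\tilde O(T/\epsilon^2)$ for strongly monotone problems. Jin et al. (2024) remove the dependence on $T$ for a single item, and Xie et al. (2024) do so for base-stock inventory policies. Our proof extends the backward martingale of Jin et al. to arbitrary constraints and payoffs. Our lower bound shows that complete independence of $T$ already fails at $k=2$.

**Prophet inequalities from samples:** For one item, a constant number of samples nearly attains the optimal worst-case ratios (Rubinstein et al., 2020; Cristi and Ziliotto, 2024). For matroids, Fu et al. (2024) obtain $1/4-\epsilon$ from polylogarithmically many samples. Feldman et al. (2025) reduce the number to nearly logarithmic, and point to a logarithmic lower bound for contention resolution (see Fu et al., 2022). These matroid algorithms tolerate adversarial arrival orders, which ours do not. Dütting et al. (2024) treat XOS valuations, but not subadditive ones.

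| Setting | Earlier result | This paper |
|---|---|---|
| Any constraint, values in $[0,1]$, loss $\epsilon k$ | sample bound linear in $T$ | $\Theta(\epsilon^{-2}\log(T/k))$ |
| Contention resolution, polylogarithmic samples | $1/4-\epsilon$ for matroids | the known-distribution constant minus $\epsilon$, for any constraint |
| Subadditive auctions with $d$ items | constant ratio, known distributions | $1/7-\epsilon$ from $O(\epsilon^{-3}d\log T)$ samples |

These comparisons cover the literature on online selection known to us, which runs through 2025. Later work may do better for particular families such as matroids. Our claims concern arbitrary constraints.

**Tools:** Lemma C.2 is a multiplicative form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma C.3 is the standard redundancy bound for Bayes mixtures (Barron, 1987). The use of contention resolution for prophet inequalities is due to Feldman et al. (2016). Separating rare large values from the rest is standard in this literature.

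## 2 Online Decision Problems as Mixed Systems

There are $T\ge2$ stages. The inputs $\xi_t\sim P_t$ are independent and lie in arbitrary measurable spaces. A finite set $\mathcal A$ of feasible action sequences is given, with $|\mathcal A|=M$. After seeing $\xi_t$, the policy picks $a_t$ so that $a_{\le t}$ is a prefix of a member of $\mathcal A$. It finally receives a known measurable payoff $F(\xi,a)\ge0$. We write $V^\pi$ for the expected payoff of a policy, and $V^*=\sup_\pi V^\pi$.

This is a mixed system. Its stochastic state is $\xi_t$. Its pseudo-stochastic state is the history $x_t=(\xi_{\le t},a_{\le t})$, which follows the known rule $x_t=(x_{t-1},\xi_t,a_t)$.

The learner does not know the $P_t$. It has a dataset $D$ of $n$ independent paths $\xi^1,\dots,\xi^n$, independent of the live path $\xi$. We consider two kinds of payoff.

- **Bounded:** $F$ is any function with values in $[0,1]$.
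- **Additive:** each input assigns a value $\xi_t(a)\in[0,1]$ to each action, and $F=\sum_t\xi_t(a_t)$. There is a null action $0$ with $\xi_t(0)=0$. Replacing any action of a feasible sequence by $0$ keeps it feasible.

### 2.1 Example: Online Selection

Let $\mathcal I\subseteq2^{[T]}$ be downward closed, and call the largest size of a member its rank. Element $t$ has value $\xi_t\ge0$ and is accepted or rejected on arrival. The accepted set must belong to $\mathcal I$. For values in $[0,1]$ the payoff is additive, and rank at most $k$ gives
$$V^*\le k,\qquad \log M=\log|\mathcal I|\le k\log(eT/k).\tag{1}$$
The prophet's value is $\mathrm{OPT}=\mathbb E\max_{I\in\mathcal I}\sum_{t\in I}\xi_t$.

## 3 Sample Efficient Algorithms for Online Selection

### 3.1 Augmented Samples

Take a real sample $\xi_t^i$, any history $x$ of length $t-1$, and any feasible action $a$. The transition $x\to(x,\xi^i_t,a)$ is an augmented sample. It has the correct law because $P_t$ does not depend on $x$. The history may mix live inputs with inputs from different recorded paths.

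### 3.2 Value Iteration with Augmented Samples

**Algorithm 1.**

1. Set $\hat V_T=F$.
2. For $t=T,\dots,1$ and every history $x$ of length $t-1$, define
$$f_t(x,z)=\max_{a\text{ feasible}}\hat V_t(x,z,a),\qquad \hat V_{t-1}(x)=\frac1n\sum_{i=1}^nf_t(x,\xi_t^i).$$
3. The policy $\hat\pi$ picks the first action that maximizes $\hat V_t(x_{t-1},\xi_t,a)$.

Each value is given by a finite recursion and can be evaluated when it is needed.

### 3.3 Guarantee and Analysis

**Theorem 1.** *Let the payoff be bounded or additive, and let $n$ be even. For every $\lambda\in(0,1/2]$,*
$$V^*\le\mathbb E\hat V_0\le(1+\lambda)\,\mathbb EV^{\hat\pi}+\frac{16\log M}{\lambda n}.\tag{2}$$
*Consequently,*
$$V^*-\mathbb EV^{\hat\pi}\le8\sqrt{\frac{V^*\log M}{n}}.\tag{3}$$

Here $M$ counts action sequences. The class of policies is usually infinite and may have infinite VC dimension.

**Theorem 2.** *Let $2\le k\le T/4$ and $n\ge1$. For online selection with rank at most $k$ and values in $[0,1]$, the minimax expected loss against the optimal online policy is*
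$$\Theta\Big(k\min\Big\{1,\sqrt{\log(T/k)/n}\Big\}\Big).$$

**Proof Outline:**

1. Every path assembled from augmented samples has the true law. Hence $\hat V_0$ is optimistic in expectation.
2. The gap between $\hat V_0$ and $V^{\hat\pi}$ telescopes into one-stage errors along the live trajectory.
3. Fix the live inputs and an action sequence. The function averaged at stage $t$ uses only data from later stages, so the sum of the errors has an exponential moment bound. A maximum over action sequences costs $\log M$.
4. For the lower bound, the learner must commit to one of about $T/k$ pairs before it sees the random member of that pair.

### 3.4 Extension to the Case when Values Are Unbounded

With unbounded values, no fixed sample size lets a learner approach $V^*$ on every instance. Take rank one and $\xi_1=1$. Let $\xi_2$ be either always zero, or $L^2$ with probability $1/L$. For $L\gg n$ the data cannot separate the two cases. The appropriate goal is therefore a worst-case ratio.

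Assume that all singletons are feasible. Let $\mathcal K\subseteq[0,1]^T$ be a convex set that contains the indicator vector of every member of $\mathcal I$. The arrival order is either fixed and known, or uniformly random and revealed as it unfolds.

In contention resolution, each element $t$ is *active* independently with probability $p_t$, where $p\in\mathcal K$. A scheme accepts a feasible set of active elements online. It is *$c$-selectable* if it accepts each $t$ with probability at least $cp_t$.

**Assumption 1.** For every $p\in\mathcal K$ there is a $c$-selectable scheme that knows $p$.

**Theorem 3.** *Under Assumption 1, $O(\epsilon^{-2}\log(T/\epsilon))$ sample paths suffice for each of the following, in the same arrival model.*

*(a) There is a scheme that sees only samples of the active set and is $(c-\epsilon)$-selectable for every $p\in\mathcal K$.*

*(b) There is a policy that sees only samples of the values and earns at least $(c-\epsilon)\mathrm{OPT}$ for all independent nonnegative values with finite means.*

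*Both guarantees are in expectation over the samples.*

The proof uses the minimax theorem, so we may give the instance a prior. The values then become correlated, and Assumption 1 does not apply to them directly. Augmentation repairs this. Given the instance, the live pair $(\xi_{<t},\xi_t)$ has the same law as the augmented pair $(\xi^i_{<t},\xi_t)$. Thus the live history reveals no more about $\xi_t$ than one additional recorded path would. A posterior mean can move substantially only logarithmically many times. After a random number of recorded paths, a slight thinning of the arrivals therefore makes them exactly independent.

## 4 Applications

### 4.1 Matroids and Matchings

Assumption 1 holds for matroid polytopes with $c=1/2$ in a known order and $c=1-1/e$ in random order (Lee and Singla, 2018). Both constants are optimal. Theorem 3 attains them up to $\epsilon$ with $O_\epsilon(\log T)$ samples. It likewise gives $0.344-\epsilon$ for matchings with edge arrivals in a known order, using the scheme of MacRury et al. (2023).

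### 4.2 Subadditive Combinatorial Auctions

Suppose $T$ buyers arrive in a fixed order, with independent monotone subadditive valuations on $d$ items and value zero for the empty bundle. Let $\mathrm{OPT}<\infty$ be the expected optimal welfare. Correa and Cristi (2023) prove that, with known distributions, online allocation achieves $\mathrm{OPT}/(6+\eta)$ for every $\eta>0$.

**Corollary 4.** *With $O(\epsilon^{-3}d\log T)$ samples per buyer, an online allocation rule achieves expected welfare at least $(1/7-\epsilon)\mathrm{OPT}$.*

The number of samples is polynomial although a valuation has $2^d$ coordinates. The rule is not claimed to be truthful.

### 4.3 Optimal Stopping

A stopping problem has $M\le T+1$. By Theorem 1, $O(\epsilon^{-2}\log T)$ paths suffice to stop within $\epsilon$ of the optimum. The payoff may be any $[0,1]$-valued function of the stopping time and the entire path of independent inputs.

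## 5 Conclusions

Replaying samples across histories reduces the sample complexity of online selection from linear to logarithmic in the number of elements. The rate is tight for bounded values. Three limitations remain. Algorithm 1 can take exponential time, and Theorem 3 is an existence result. Unknown adversarial orders are not covered. For unbounded values we attain the contention resolution constant, which can be smaller than the best prophet ratio of a given constraint.

# Supplementary Material

## A Proof of Theorem 1

**Notations:** Let $D_t=(\xi_t^i)_{i\le n}$, let $\hat P_t$ be its empirical law, and write $Pf=\int f\,dP$. Put $\phi(v)=v+\lambda v^2$ and $\kappa=\lambda n/16$.

### Auxiliary Lemmas

**Lemma A.1.** *Let $f$ be a fixed function with values in $[0,1]$, and let $\hat P$ be the empirical law of $n$ independent draws from $P$. Then $\mathbb Ee^{\kappa Z}\le1$ for each of*
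$$Z=\phi(\hat Pf)-P\phi(f),\qquad Z=\hat Pf-(1+\lambda)Pf.$$

*Proof.* For the first choice, let $\sigma^2=\mathrm{Var}_Pf$ and split the draws into $n/2$ pairs. Let $Y_j$ be the mean of $f$ over pair $j$, minus $Pf$. Then $|Y_j|\le1$, $\mathbb EY_j=0$ and $\mathbb EY_j^2=\sigma^2/2$. By convexity of $\phi$,
$$Z\le\frac2n\sum_j(U_j-\lambda\sigma^2),\qquad U_j=(1+2\lambda Pf)Y_j+\lambda Y_j^2.$$
We have $|U_j|\le\frac52|Y_j|$, $\mathbb EU_j=\lambda\sigma^2/2$ and $\mathbb EU_j^2\le4\sigma^2$. Set $\beta=\lambda/8=2\kappa/n$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{\beta U_j}\le1+\beta\lambda\sigma^2/2+4\beta^2\sigma^2\le e^{\beta\lambda\sigma^2}.$$
Multiplying over the independent pairs proves the claim.

For the second choice, $e^{\lambda f}\le1+(e^\lambda-1)f$ gives
$$\mathbb Ee^{\lambda nZ}\le\exp\big(n(e^\lambda-1-\lambda-\lambda^2)Pf\big)\le1.$$
Jensen's inequality lowers the exponent from $\lambda n$ to $\kappa$. ∎

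**Lemma A.2.** *For each history $x$ of length $t-1$, let $Z_t(x)$ be a function of $D_{\ge t}$ with $\mathbb E[e^{\kappa Z_t(x)}\mid D_{>t}]\le1$. Then, along the live trajectory of any policy that depends on $D$,*
$$\mathbb E\sum_tZ_t(x_{t-1})\le\frac{\log M}{\kappa}.$$

*Proof.* Condition on the live path $\xi$, which is independent of $D$. For $a\in\mathcal A$, put $S_a=\sum_tZ_t(\xi_{<t},a_{<t})$. Integrating out $D_1$, then $D_2$, and so on gives $\mathbb Ee^{\kappa S_a}\le1$. Hence
$$\mathbb E\max_aS_a\le\frac1\kappa\log\sum_a\mathbb Ee^{\kappa S_a}\le\frac{\log M}\kappa.$$
The sum along the policy's trajectory is one of the $S_a$. ∎

### A.1 Proof of Theorem 1

**Optimism.** The number $\hat V_0$ is the optimal value under $\hat P_1\times\dots\times\hat P_T$. Under this law, the value of a fixed policy is its average payoff on the $n^T$ paths $(\xi_1^{i_1},\dots,\xi_T^{i_T})$. Each such path has law $P_1\times\dots\times P_T$. Therefore $\mathbb E\hat V_0\ge V^*$.

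For the other inequality, note that $f_t(x,\cdot)$ depends only on $D_{>t}$. Along the live trajectory of $\hat\pi$,
$$\hat P_tf_t(x_{t-1},\cdot)=\hat V_{t-1}(x_{t-1}),\qquad f_t(x_{t-1},\xi_t)=\hat V_t(x_t),\tag{4}$$
and $\xi_t$ has law $P_t$ given $(D,\xi_{<t})$.

**Bounded payoff.** Take
$$Z_t(x)=\phi(\hat P_tf_t(x,\cdot))-P_t\phi(f_t(x,\cdot)).$$
Lemma A.1 verifies the hypothesis of Lemma A.2. By (4) the expected sum telescopes:
$$\mathbb E\sum_tZ_t(x_{t-1})=\mathbb E\phi(\hat V_0)-\mathbb E\phi(F)\ge\mathbb E\hat V_0-(1+\lambda)\mathbb EV^{\hat\pi}.$$
The last step uses $F^2\le F$. This proves (2).

**Additive payoff.** We can write $\hat V_t(x_t)=\sum_{u\le t}\xi_u(a_u)+W_t(a_{\le t})$, where $W_t$ is the optimal empirical continuation value. Every completion of $(a_{<t},a)$ also completes $(a_{<t},0)$, so $W_t(a_{<t},a)\le W_t(a_{<t},0)$. Hence
$$g_t(x,z)=\max_a\{z(a)+W_t(a_{<t},a)-W_t(a_{<t},0)\}$$
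lies in $[0,1]$. It depends only on $D_{>t}$, and it differs from $f_t(x,z)$ by a term free of $z$. On the live trajectory, $g_t(x_{t-1},\xi_t)\le\xi_t(a_t)$.

Take $Z_t(x)=\hat P_tg_t(x,\cdot)-(1+\lambda)P_tg_t(x,\cdot)$. By (4),
$$\mathbb E\sum_tZ_t(x_{t-1})=\mathbb E\hat V_0-\mathbb EV^{\hat\pi}-\lambda\,\mathbb E\sum_tg_t(x_{t-1},\xi_t)\ge\mathbb E\hat V_0-(1+\lambda)\mathbb EV^{\hat\pi}.$$
Lemmas A.1 and A.2 again give (2).

**Choice of $\lambda$.** The cases $M=1$ and $V^*=0$ are trivial. Otherwise (2) bounds the loss by $\lambda V^*+16\log M/(\lambda n)$. Take $\lambda=4\sqrt{\log M/(nV^*)}$. If this is at most $1/2$, we obtain (3). If not, the right side of (3) exceeds $V^*$, and (3) holds trivially. ∎

## B Proof of Theorem 2

The upper bound follows from (1), (3) and the trivial bound $k$. When $n>1$ is odd, discard one sample.

For the lower bound, put
$$\ell=\lfloor T/k\rfloor\ge4,\qquad \Delta=\min\Big\{\tfrac12,\tfrac14\sqrt{\log\ell/n}\Big\}.$$
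Form $\lfloor k/2\rfloor$ blocks, each with $\ell$ *tickets* followed by $\ell$ *prizes*. A set is feasible if its part in each block is contained in $\{\text{ticket }j,\text{prize }j\}$ for some $j$. Leftover elements cannot be accepted. The rank is at most $k$.

Tickets have value one. Each block has an independent uniform index $J\in[\ell]$. Prize $J$ is Bernoulli$(1/2+\Delta)$ and the other prizes are Bernoulli$(1/2)$. A policy that knows $J$ earns $3/2+\Delta$ in the block.

A learner that takes no ticket earns at most one. A learner that takes ticket $\hat J$ earns, in expectation, at most $3/2+\Delta\mathbf 1\{\hat J=J\}$. It chooses the ticket before seeing any live prize of that block. Comparing with the law in which all prizes are fair gives
$$I(J;D)\le n\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4n\Delta^2\le\tfrac14\log\ell.$$
By Fano's inequality, $\Pr(\hat J=J)\le1/4+\log2/\log\ell\le3/4$. The expected total loss is therefore at least $\lfloor k/2\rfloor\Delta/4$. ∎

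## C Proof of Theorem 3

**Notations:** We assume $\epsilon\le1/8$ and prove the guarantee $c-O(\epsilon)$, which suffices after rescaling $\epsilon$. Set
$$\delta=\epsilon^3/T^2,\qquad n=\lceil12\epsilon^{-2}\log(2/\delta)\rceil.$$
Let $D^s$ be the first $s$ recorded paths. The learner draws $s$ uniformly from $\{0,\dots,n-1\}$ and uses only $D^s$.

Under random order, $\xi_{<t}$ denotes the list of arrivals before element $t$, with their values. The order is independent of the instance and of all values, so the same arguments cover both arrival models.

By drawing its coins in advance, a scheme can announce whether it would accept $t$ before it sees whether $t$ is active. We then call $t$ *open* and write $o_t=1$. An open element can feasibly be added to the accepted set. For $p_t>0$, selectability means $\mathbb Eo_t\ge c$.

We use the minimax theorem in the following form. Suppose the learner has finitely many pure strategies and payoffs are bounded. If some randomized strategy earns at least $v$ against each finitely supported prior on instances, then one randomized strategy earns at least $v$ on every instance. This follows from the finite theorem and compactness of the learner's simplex.

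In Lemmas C.2–C.4, an instance $\theta$ specifies a product law on a finite set. The *working prior* $\tilde\nu$ is finitely supported, and $\tilde{\mathbb E}$ denotes expectation when $\theta\sim\tilde\nu$.

### Auxiliary Lemmas

**Lemma C.1.** *From $O(\epsilon^{-2}\log(1/\epsilon))$ samples of a random variable $Y\ge0$, one can compute $\tau$ such that, with probability at least $1-\epsilon$,*
$$\Pr(Y>\tau)\le\epsilon,\qquad \mathbb EY\ge\epsilon\tau/4.$$

*Proof.* With $N$ samples, take the $\lceil\epsilon N/2\rceil$-th largest. The Dvoretzky–Kiefer–Wolfowitz inequality with accuracy $\epsilon/4$ gives $\Pr(Y>\tau)\le\epsilon$ and $\Pr(Y\ge\tau)\ge\epsilon/4$. ∎

**Lemma C.2.** *Let $y=y(\theta)\in[y_-,y_+]$ with $y_->0$, and put $\bar y_s=\tilde{\mathbb E}[y\mid D^s]$. There are functions $\Delta_s$ of $D^s$ such that, for every $t$,*
$$\tilde{\mathbb E}\Big[\big|\tilde{\mathbb E}[y\mid D^s,\xi_{<t}]-\bar y_s\big|\ \Big|\ D^s\Big]\le\bar y_s\Delta_s.\tag{5}$$
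*Moreover, $G=\sum_{s<n}\Delta_s^2$ satisfies $\tilde{\mathbb E}e^{G/8}\le\sqrt{y_+/y_-}$.*

*Proof.* Let $R=\bar y_{s+1}/\bar y_s$ and $\Delta_s=\tilde{\mathbb E}[|R-1|\mid D^s]$. Replacing the live history by $\xi^{s+1}_{<t}$ preserves its joint law with $(\theta,D^s)$. The replaced history is part of $D^{s+1}$, so Jensen's inequality gives (5).

Since $R$ has conditional mean one, Cauchy–Schwarz gives
$$\Delta_s^2\le4\,\tilde{\mathbb E}[(\sqrt R-1)^2\mid D^s]=8\big(1-\tilde{\mathbb E}[\sqrt R\mid D^s]\big).$$
Thus $\sqrt{\bar y_s}\exp(\sum_{u<s}\Delta_u^2/8)$ is a supermartingale. Now use $\bar y_0\le y_+$ and $\bar y_n\ge y_-$. ∎

**Lemma C.3.** *Let $(\theta,J)$ be random, where $J$ takes at most $T+1$ values and the law of $\theta$ is at most $\rho\tilde\nu$. Generate all paths from $\theta$. For functions $\psi_j(D^s,\xi)\in[0,1]$, put $\tilde\psi_j(D^s)=\tilde{\mathbb E}[\psi_j\mid D^s]$. Then*
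$$\mathbb E\psi_J(D^s,\xi)\ge\mathbb E\tilde\psi_J(D^s)-\sqrt{\frac{\log((T+1)\rho)}{2n}}.$$

*Proof.* Given $J=j$, the law of $D^n$ has density at most $\rho/\Pr(J=j)$ with respect to its law under $\tilde\nu$. The KL divergence of these laws, averaged over $j$, is therefore at most $\log((T+1)\rho)$. By the chain rule, it is the sum over $s<n$ of the expected divergences between the two conditional laws of the next path. These are also the conditional laws of $\xi$. Apply Pinsker's inequality, and then Jensen's inequality over $j$, $s$ and $D^s$. ∎

The next procedure takes a vector $z\in\mathcal K$ with positive coordinates and masses $\mu_t(v)\ge0$ with $\sum_v\mu_t(v)\le z_t$. Both may depend on $D^s$.

**Algorithm 2.** Run the scheme of Assumption 1 for $z$. When element $t$ arrives:

1. Compute $q_t(v)=\tilde{\mathbb E}[P_t(v)\mid D^s,\xi_{<t}]$.
2. If $\xi_t=v$, *mark* $t$ with probability $\min\{1,\mu_t(v)/q_t(v)\}$. Use probability one if $q_t(v)=0<\mu_t(v)$, and zero if $\mu_t(v)=0$.
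3. Put $h_t=\sum_v\min\{q_t(v),\mu_t(v)\}\le z_t$. Report $t$ to the scheme as active if it is marked. Otherwise report it as active with probability $(z_t-h_t)/(1-h_t)$, read as zero if $h_t=1$.
4. Accept $t$ if it is both open and marked.

After data or a history that is impossible under $\tilde\nu$, open and accept nothing further.

**Lemma C.4.** *Algorithm 2 always accepts a feasible set, and every open element can be added to the set accepted before it. Moreover, $\tilde{\mathbb E}[o_t\mid D^s]\ge c$ for every $t$.*

*Proof.* The accepted set is contained in the set accepted by the scheme, and $\mathcal I$ is downward closed. This proves the first sentence.

Given $\theta$, the value $\xi_t$ is independent of $(D^s,\xi_{<t})$. So $q_t$ is its conditional law under $\tilde\nu$. Given the entire past, including all coins, $t$ is marked with probability $h_t$ and reported active with probability exactly $z_t$. Given $D^s$, the reports are therefore independent Bernoulli$(z_t)$ variables, independent also of the order and of the scheme's coins. Assumption 1 applies. ∎

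### C.1 Proof of Theorem 3(a)

An instance of the game is a pair $(p,j)$ with $p\in\mathcal K$ and $p_j>0$. The payoff is the probability of accepting $j$ given that it is active. The learner has finitely many pure strategies. Fix a finitely supported prior on $(p,J)$, and let $\tilde\nu$ be the marginal law of $p$.

Put $y_t=(1-\epsilon)p_t+\epsilon/T$ and $z_t=\tilde{\mathbb E}[y_t\mid D^s]$. The vector $(1/T,\dots,1/T)$ is an average of singletons, so $z\in\mathcal K$. Run Algorithm 2 on the activity bits with $\mu_t(1)=z_t$ and $\mu_t(0)=0$.

Let $y'_t=\tilde{\mathbb E}[y_t\mid D^s,\xi_{<t}]$, so that $y'_t\ge(1-\epsilon)q_t(1)$. If $t$ is active, it is marked with probability
$$k_t\ge(1-\epsilon)\min\{1,z_t/y'_t\}\ge1-\epsilon-|y'_t/z_t-1|.$$
Let $\psi_t(D^s,\xi)$ be the mean of $o_tk_t$ over the coins and the order. It does not involve $\xi_t$, so the expected payoff is $\mathbb E\psi_J$. Apply Lemma C.2 to each $y_t$, obtaining $\Delta_{s,t}$ and $G_t$. Together with Lemma C.4, this gives
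$$\tilde\psi_t(D^s)\ge c-\epsilon-\Delta_{s,t}.$$
Since $y_t\in[\epsilon/T,1]$, we have $\tilde{\mathbb E}\max_tG_t\le8\log(T\sqrt{T/\epsilon})$. The data have the same law under the prior and under $\tilde\nu$. Averaging over $s$,
$$\mathbb E\Delta_{s,J}\le\sqrt{\tilde{\mathbb E}\max_tG_t/n}\le\epsilon.$$
Lemma C.3 with $\rho=1$ now gives $\mathbb E\psi_J\ge c-3\epsilon$. The minimax theorem completes the proof. ∎

### C.2 Proof of Theorem 3(b)

**Step 1: fixing the scale.** Apply Lemma C.1 to $Y=\max_t\xi_t$ on a separate batch of paths, and condition on its success. If $\tau=0$, accepting the first positive value earns at least $(1-\epsilon)\sum_t\mathbb E\xi_t\ge(1-\epsilon)\mathrm{OPT}$. Otherwise rescale so that $\tau=1$. Then
$$\Pr(\max_t\xi_t>1)\le\epsilon,\qquad\mathrm{OPT}\ge\epsilon/4.\tag{6}$$

Let $b_t$ have the law of $\xi_t$ conditioned on $\xi_t\le1$ and rounded down to a multiple of $\epsilon^2/T$, independently over $t$. Define
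$$B=\mathbb E\max_{I\in\mathcal I}\sum_{t\in I}b_t,\qquad\gamma_t=\mathbb E[\xi_t\mathbf 1\{\xi_t>1\}],\qquad U=B+\sum_t\gamma_t.$$
Replacing each value above one by a fresh conditional draw shows that $\mathrm{OPT}\le U+\epsilon^2$. By (6),
$$U\ge(1-4\epsilon)\mathrm{OPT}\ge\epsilon/8.\tag{7}$$

**Step 2: a game with finitely many strategies.** A strategy receives $n$ samples of $b$ and selects online from a live copy of $b$. Before seeing $b_t$, it also declares whether $t$ is open. It may open $t$ only if $t$ can feasibly be added. Let $A\le B\le T$ be its expected value. Its payoff is
$$\Phi=\frac{A+\sum_t\gamma_t\Pr(o_t=1)}{U}\in[0,1].$$
We show that one strategy has $\Phi\ge c-13\epsilon$ on every instance satisfying (6).

Fix a finitely supported prior $\nu$ on these instances. Define the working prior by
$$\tilde\nu\propto w\nu,\qquad w=1/U+\epsilon/T\in[\epsilon/T,\,9/\epsilon].$$
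Let $I^*(b)$ be an optimal set in hindsight, and define
$$r_t(v)=\Pr(b_t=v,\ t\in I^*(b)\mid\theta).$$
Then $\sum_{t,v}v\,r_t(v)=B$ and $(\sum_vr_t(v))_t\in\mathcal K$. Write
$$\bar r_t(v)=\tilde{\mathbb E}[r_t(v)\mid D^s],\qquad r'_t(v)=\tilde{\mathbb E}[r_t(v)\mid D^s,b_{<t}]\le q_t(v).$$
Run Algorithm 2 on $b$, with $\mu_t=(1-\epsilon)\bar r_t$ and $z_t=\sum_v\mu_t(v)+\epsilon/T$. As before, $z\in\mathcal K$.

**Step 3: the bounded values.** We have
$$\min\{\mu_t(v),q_t(v)\}\ge(1-\epsilon)\bar r_t(v)-|r'_t(v)-\bar r_t(v)|.$$
Lemma C.4 therefore gives
$$\tilde{\mathbb E}A\ge(1-\epsilon)c\,\tilde{\mathbb E}B-\sum_{t,v}v\,\tilde{\mathbb E}|r'_t(v)-\bar r_t(v)|.\tag{8}$$

Apply Lemma C.2 to $y=r_t(v)+\delta\in[\delta,2]$. Tilt the law by $y/\tilde{\mathbb E}y$, which is at most $2/\delta$. Under the tilted law, the mean of $e^{G/8}$ is at most $(2/\delta)^{3/2}$, so the mean of $G$ is at most $12\log(2/\delta)$. By (5) and averaging over $s$,
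$$\tilde{\mathbb E}|r'_t(v)-\bar r_t(v)|\le\tilde{\mathbb E}[y\Delta_s]\le\tilde{\mathbb E}\big[y\sqrt{G/n}\big]\le\epsilon\,\tilde{\mathbb E}y.$$
There are at most $T^2/\epsilon^2$ pairs $(t,v)$ with $0<v\le1$. Hence the sum in (8) is at most $\epsilon\tilde{\mathbb E}B+\epsilon^2$. It follows that
$$\mathbb E_\nu\big[w\,(A-cB+2\epsilon B+\epsilon^2)\big]\ge0.$$
The summand $\epsilon/T$ of $w$ contributes at most $2\epsilon$, because $A,B\le T$. Also $(2\epsilon B+\epsilon^2)/U\le10\epsilon$ by (7). Thus
$$\mathbb E_\nu\frac{A-cB}{U}\ge-12\epsilon.\tag{9}$$

**Step 4: the large values.** Given $\theta\sim\nu$, let $J=t$ with probability $\gamma_t/U$, and let $J=0$ with probability $B/U$. Let $\psi_t$ be the mean of $o_t$ over the coins and the order, and let $\psi_0=c$. Lemma C.4 gives $\tilde\psi_j\ge c$ for all $j$. Lemma C.3 with $\rho=9T/\epsilon^2$ then yields
$$\mathbb E_\nu\frac{cB+\sum_t\gamma_t\Pr(o_t=1\mid\theta)}{U}\ge c-\epsilon.$$
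Adding (9) gives $\mathbb E_\nu\Phi\ge c-13\epsilon$. By the minimax theorem, one strategy achieves this on every instance satisfying (6).

**Step 5: the policy for the original values.** Draw $2n$ further paths and discard those that contain a value above one. By (6) and Markov's inequality, at least $n$ remain with probability at least $1-2\epsilon$. On that event, the first $n$ remaining paths, once rounded, are independent copies of $b$.

Give them to the strategy and run it on the rounded live values. At the first live value above one, accept that element if it is open, and then stop.

Given the order, condition on no value above one appearing before $t$. The earlier rounded values then have exactly the law of $b_{<t}$. The same holds including $t$ if we also condition on $\xi_t\le1$. Both conditioning events have probability at least $1-\epsilon$. The policy therefore earns at least
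$$(1-\epsilon)\Big(A+\sum_t\gamma_t\Pr(o_t=1)\Big)\ge(1-\epsilon)(c-13\epsilon)U.$$
Using (7) and the two failure probabilities gives $(c-O(\epsilon))\mathrm{OPT}$. ∎

## D Proof of Corollary 4

Let $Y_t$ be buyer $t$'s value for all the items. Apply Lemma C.1 to $\max_tY_t$ on a separate batch, and condition on success. Then $\tau\le4\,\mathrm{OPT}/\epsilon$.

Replace each valuation with $Y_t>\tau$ by the zero valuation. Let $B$ be the expected optimal welfare of this truncated instance, and let $\Gamma=\sum_t\mathbb E[Y_t\mathbf 1\{Y_t>\tau\}]$. Then $\mathrm{OPT}\le B+\Gamma$. Giving everything to the first buyer with $Y_t>\tau$ earns at least $(1-\epsilon)\Gamma$.

If $\tau>0$, the truncated instance divided by $\tau$ is additive in the sense of Section 2, with $M=(T+1)^d$. The theorem of Correa and Cristi, applied to the empirical product law, shows that $\hat V_0$ is at least one sixth of the optimal welfare under that law. Since augmented paths have the true law, $\mathbb E\hat V_0\ge B/6$ in the original units. By (2) with $\lambda=\epsilon$,
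$$(1+\epsilon)\,\mathbb EV^{\hat\pi}\ge\frac B6-\frac{64\,d\log(T+1)}{\epsilon^2n}\,\mathrm{OPT}.$$
If $\tau=0$, then $B=0$ and this holds trivially.

Take an even $n\ge\epsilon^{-3}d\log(T+1)$. Run Algorithm 1 with probability $6/7$, and the rule for large values with probability $1/7$. The expected welfare is at least $(B+\Gamma)/7-O(\epsilon)\mathrm{OPT}$. Accounting for the failure probability of Lemma C.1 and rescaling $\epsilon$ completes the proof. ∎
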